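# Per-code analysis of the failure rate of MDPC codes under two bit-flipping iterations and application to asymptotically subquadratic keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptosystems based on moderate-density parity-check (MDPC) codes require decoding failure rates that are too low to simulate. We prove an asymptotic bound on the failure rate of two parallel bit-flipping iterations which holds for an individual code and uses no independence assumption. It applies to regular parity-check matrices of length $n$ with column and row weights $v,w=n^{1/2+o(1)}$, under deterministic conditions on the column intersections and on the second eigenvalue. It covers up to $(1-\varepsilon)n\ln n/(8w)$ random errors, whereas the known single-iteration bound is trivial from $2n/w$ errors on. Its exponent is attained by projective plane codes. Above $(1+\varepsilon)n\ln n/(8w)$ errors, and when row intersections are also small, the first iteration makes essentially no progress for any fixed thresholds. For double-circulant codes with $w$ and the error weight asymptotic to the security parameter $\lambda$, and with circulant size $(2+\varepsilon)\lambda^2/\ln\lambda$, we give a quasi-linear time test that accepts almost every key. For large $\lambda$, every accepted key has failure rate at most $e^{-2\lambda}$.

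**Index Terms.** Bit flipping, code-based cryptography, decoding failure rate, MDPC codes, rejection sampling.

## I. Introduction

Quasi-cyclic MDPC (QC-MDPC) cryptosystems [3] decrypt with Gallager's bit-flipping (BF) algorithm [2]. Decoding failures reveal information on the secret key [4], so $\lambda$ bits of security against chosen-ciphertext attacks call for a decoding failure rate (DFR) below $2^{-\lambda}$ [5]. Such a rate has to be established by analysis, preferably for the very key that is in use.

Tillich [6] showed that one majority iteration corrects all errors of weight up to $t_M=\lfloor v/(2\delta)\rfloor$, where $\delta$ is the largest intersection of two columns. This guarantee was refined in [7], and codes with small $\delta$ were constructed in [8]. Santini, Battaglioni, Baldi and Chiaraluce [1] went beyond the guaranteed radius. They bounded the failure probability of one iteration on any given code, and used the bound to select keys by rejection sampling. Their bound can only certify keys of size $\Omega(\lambda^2)$, and they left the case of several iterations open.

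Analyses of several iterations have relied on statistical models. The two-iteration bound in [6] assumes that the counters are binomial and that the decisions on different bits are independent. Later work includes a code-specific model for in-place decoders [9], extrapolation of simulated curves [10], Markov models of the error floor [11], closed-form estimates for three iterations [12], and a study of the syndrome weight [13]. Decoders that recognize near-codewords are assessed by simulation in [14]. We know of no earlier per-code bound, free of such assumptions, that gains from a second iteration in this setting.

This paper gives such a bound. We consider regular matrices with $v,w=n^{1/2+o(1)}$, $\delta=n^{o(1)}$ and second eigenvalue at most $n^{1/2+o(1)}$, and we put
$$t^*=\frac{n\ln n}{8w}.$$
Suppose that any $z$ columns have total intersection at most $(1/2-\varepsilon)v$ with any other column, where $z=\Omega\big(\frac nw\frac{\ln\ln n}{\ln n}\big)$. Theorem 1 states that two majority iterations fail on a random error of weight $t\le(1-\varepsilon)t^*$ with probability
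$$P_f\le n^{-(1/2-o(1))z}.$$
Thus the guaranteed correction capability of one iteration becomes the *exponent* of the failure rate of two iterations, for error weights that exceed that capability by a logarithmic factor. The intersection condition is only needed on average over blocks of bits. The constant $1/2$ in the exponent is optimal (Corollary 2). If rows also have small intersections, $t^*$ is the weight at which the first iteration ceases to make progress (Theorem 2).

We then consider double-circulant keys with the usual weights $t,w\sim\lambda$. We show that circulant size $(2+\varepsilon)\lambda^2/\ln\lambda$ suffices for a DFR of $e^{-2\lambda}$, certified for each key in quasi-linear time (Theorem 3 and Corollary 3). At size $(2-\varepsilon)\lambda^2/\ln\lambda$ the first iteration is already ineffective. To first order, a provably negligible DFR therefore needs no larger key than BF needs in order to start correcting errors.

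All our results are asymptotic. The constants in the proofs are large, and we propose no parameters for concrete security levels.

The plan of letting the first iteration reach the guaranteed radius of the second is taken from [6]. The adjacency matrix and its use for selecting keys come from [1], [7], and the eigenvalue inequality goes back to Tanner [15]. The main new step is to remove the errors one at a time, in an order in which each acts on the counters as a typical error would. We show that such an order exists by thinning the error at random and extrapolating in the thinning rate. Extrapolation of this kind through the three-circles theorem was used by Moitra and Saks [16] for population recovery.

Section II fixes the notation, and Section III introduces the averaged intersection condition. Section IV proves the bound and discusses its tightness. Section V treats cryptographic keys, and Section VI concludes.

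## II. Notation and definitions

Statements refer to sequences of matrices with $n\to\infty$, and inequalities are claimed for all sufficiently large $n$. The quantities $\varepsilon,c_0,\alpha,\eta$ are positive constants. We identify an error vector with its support.

### A. MDPC codes

Let $\mathbf H=(h_{c,x})$ be a binary $r\times n$ matrix with column weight $v$ and row weight $w$. Rows are called *checks* and columns *positions*. The support of column $x$ is $S_x$. We write
$$N=n/w,\qquad t^*=\tfrac18N\ln n .$$
As in [1], the *adjacency matrix* $\mathbf\Gamma$ has zero diagonal and entries $\gamma_{i,j}=|S_i\cap S_j|$ for $i\ne j$. Its largest entry is $\delta$.

Put $\bar h_{c,x}=h_{c,x}-1/N$, and let $\Lambda$ be the squared operator norm of the real matrix $(\bar h_{c,x})$. Equivalently, $\Lambda$ is the second largest eigenvalue of $\mathbf\Gamma+v\mathbf I$. For all numbers $a_c$,
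$$\sum_x\Big|\sum_c a_c\bar h_{c,x}\Big|^2\le\Lambda\sum_c|a_c|^2. \tag{1}$$

**Definition 1.** A sequence of $(v,w)$-regular matrices is *admissible* if
$$v=n^{1/2+o(1)},\qquad w=n^{1/2+o(1)},\qquad \delta=n^{o(1)},\qquad \Lambda\le n^{1/2+o(1)}.$$

In this case $N=n^{1/2+o(1)}$ and $r=Nv=n^{1+o(1)}$. Both $\delta$ and $\Lambda$ can be computed in polynomial time.

### B. Bit-flipping decoding

For a set $A$ of positions, let $g_A(c)$ be the number of $x\in A$ with $c\in S_x$. When the error is $A$, the *counter* $\sigma_i(A)$ is the number of $c\in S_i$ with $g_A(c)$ odd. An iteration with thresholds $b_i$ flips, in parallel, all positions with $\sigma_i\ge b_i$. Unless otherwise stated we use the majority threshold $b_i=\lfloor v/2\rfloor+1$.

The error $E$ is a uniformly random set of $t$ positions. We denote by $P_f$ the probability that two iterations do not correct it. The matrix is fixed, and the probability is over $E$ only.

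### C. Auxiliary inequalities

We use three classical results.

* **Efron–Stein** [17, Ch. 3]. If a real or complex function of independent bits changes by at most $2\ell_y$ when bit $y$ is changed, then its variance is at most $\sum_y\ell_y^2$.
* **Remez** [18, Thm. 5.1.1]. Let $q$ be a real polynomial of degree at most $D$. Suppose $|q|\le Y$ on $[0,1]$ outside a set of measure at most $s\le1/4$. Then $|q|\le Y\,T_D\big(\frac{1+s}{1-s}\big)\le Ye^{3D\sqrt s}$ on $[0,1]$, where $T_D$ is the Chebyshev polynomial.
* **Hadamard's three-circles theorem.** Let $F$ be holomorphic on a neighbourhood of the closed unit disc, with $|F|\le1$ on the disc and $|F(\zeta)|\le\vartheta$ for $|\zeta|\le r_0$. Then $|F(\zeta)|\le\vartheta^{\ln|\zeta|/\ln r_0}$ for $r_0\le|\zeta|\le1$.

## III. Guaranteed error correction capability for blocks of bits

We start from the basic estimate on the counters.

**Lemma 1** ([1], [6]). *If $i\notin A$, then $\sigma_i(A)\le\sum_{j\in A}\gamma_{i,j}$. If $i\in A$, then $\sigma_i(A)\ge v-\sum_{j\in A}\gamma_{i,j}$. In particular, one iteration corrects every error of weight less than $v/(2\delta)$.*

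*Proof.* At most $\sum_{j\in A}\gamma_{i,j}$ checks of $S_i$ contain an element of $A\setminus\{i\}$. The other checks of $S_i$ are satisfied if $i\notin A$ and unsatisfied if $i\in A$. ∎

The guarantees of [1] are expressed through $\mu(\mathbf H,z)$, the largest sum of $z$ entries in a row of $\mathbf\Gamma$. A second iteration can repair a few wrong decisions, so an average over rows is enough for us.

**Definition 2.** Let $\kappa=\lfloor v/(\delta\ln n)\rfloor$. The *block column union of order $z$* is
$$\bar\mu(\mathbf H,z)=\max_{|K|=\kappa,\ |X|=z}\ \frac1\kappa\sum_{i\in K}\sum_{j\in X}\gamma_{i,j},$$
where the sets of positions $K$ and $X$ may overlap.

Clearly $\bar\mu(\mathbf H,z)\le\mu(\mathbf H,z)\le z\delta$. Our condition on $z$, for fixed $\varepsilon\in(0,1/2)$ and $c_0>0$, is
$$\bar\mu(\mathbf H,z)\le\Big(\frac12-\varepsilon\Big)v,\qquad z\ge c_0N\,\frac{\ln\ln n}{\ln n}. \tag{2}$$

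**Lemma 2.** *If $\mathbf H$ is admissible and (2) holds, then $\kappa=n^{1/2+o(1)}$, $\kappa=o(z)$ and $z\le N$.*

*Proof.* The first claim follows from Definition 1. The mean entry of $\mathbf\Gamma$ is $v(w-1)/n\ge v/(2N)$. Hence $\delta\ge v/(2N)$, and $\kappa\le2N/\ln n=o(z)$. Averaging over $K$ and $X$ gives $\bar\mu(\mathbf H,z)\ge zv/(2N)$, so $z\le N$. ∎

## IV. Analysis of the decoding failure probability for two iterations

In Sections IV-A to IV-C, $\mathbf H$ is admissible, (2) holds, and $t\le(1-\varepsilon)t^*$.

Fix a set $K$ of $\kappa$ positions and put $m_c=g_K(c)$. Then
$$\sum_cm_c=\kappa v=n^{1+o(1)},\qquad \sum_cm_c(m_c-1)\le\kappa^2\delta=o(\kappa v). \tag{3}$$
We study the counters of $K$ through
$$f(A)=\sum_cm_c(-1)^{g_A(c)}=\sum_{i\in K}\big(v-2\sigma_i(A)\big).$$
Let $\beta=1-2/N$. Since $1-2h_{c,x}=\beta-2\bar h_{c,x}$, for $x\notin A$ we have
$$f(A\cup\{x\})=\beta f(A)-2d(x,A),\qquad d(x,A)=\sum_cm_c(-1)^{g_A(c)}\bar h_{c,x}. \tag{4}$$

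By (1), $d(x,A)$ is small for most $x$. We want to remove errors from $E$ with a small value of $d$ at each step, until at most $z$ remain and Lemma 1 applies. The difficulty is that the events "$d(x,X\setminus\{x\})$ is large", for $x\in X$, are dependent. What we can control directly is the number of errors that are exceptional with respect to one common set $A$.

**Lemma 3.** *Suppose that every set $A$ of positions is assigned a set $B(A)$ of at most $\pi n$ positions. The probability that some $A\subseteq E$ with $|A|\le a$ satisfies $|B(A)\cap(E\setminus A)|\ge u$ is at most*
$$\sum_{i\le a}\binom ti\binom tu(2\pi)^u .$$

*Proof.* List $E$ in random order. Choose the indices of $A$ and $u$ further indices, and expose $A$ first. Given all elements exposed before it, each further element lies in $B(A)$ with probability at most $\pi n/(n-t)\le2\pi$. ∎

### A. Reduction to $O(N)$ errors

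Set
$$\alpha=\varepsilon/20,\qquad u=\lceil3N/\alpha\rceil,\qquad D=2\lceil(\ln n)/\alpha\rceil .$$
Since $4^t\le n^{N/5}$, we have
$$4^t\big(n^{-\alpha+o(1)}\big)^u\le n^{-2N}. \tag{5}$$
We first isolate the checks that contain many errors.

**Lemma 4.** *Except with probability $n^{-2N}$, there are a set $X_0\subseteq E$ with $|X_0|\le2u$ and a set $Z$ of at most $n^{1/2+2\alpha}$ checks such that*
$$g_{E\setminus X_0}(c)\le D\ \text{ for } c\notin Z,\qquad |S_x\cap Z|\le n^{2\alpha}\ \text{ for } x\in E\setminus X_0 .$$

*Proof.* Let $M=n^{1/2-\alpha}$. Define $\varphi(0)=1$ and $\varphi(g+1)=\varphi(g)+\min\{\alpha\varphi(g),M\}$, and put $\Psi(R)=\sum_c\varphi(g_R(c))\ge r$.

Start from $R=\varnothing$ and go through $E$ in random order. Add $x$ to $R$ if $\Psi(R\cup\{x\})\le(1+2\alpha/N)\Psi(R)$, and reject it otherwise. With $a_c=\min\{\alpha\varphi(g_R(c)),M\}$,
$$\Psi(R\cup\{x\})-\Psi(R)=\sum_ca_ch_{c,x}\le\frac{\alpha\Psi(R)}N+\sum_ca_c\bar h_{c,x}.$$
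Also $\sum_ca_c^2\le\alpha M\Psi(R)$. By (1), the number of positions that would be rejected at a given step is at most
$$\frac{\Lambda MN^2}{\alpha\Psi(R)}\le n^{1-\alpha+o(1)}.$$
By a union bound over sets of $u$ steps and (5), fewer than $u$ errors are rejected, except with probability $n^{-2N}$.

The final set $R$ satisfies $\Psi(R)\le re^{2\alpha t/N}\le n^{1+\alpha/4+o(1)}$. The increments of $\varphi$ equal $M$ for $g\ge D/2$, so $\varphi(g)\ge Mg/2$ for $g>D$. Let $Z=\{c:g_R(c)>D\}$. Then
$$|Z|\le\sum_{c\in Z}g_R(c)=\sum_{x\in R}|S_x\cap Z|\le\frac{2\Psi(R)}M\le n^{1/2+5\alpha/4+o(1)}.$$
Hence fewer than $u$ elements $x\in R$ have $|S_x\cap Z|>n^{2\alpha}$. Let $X_0$ consist of these and of the rejected errors. ∎

**Lemma 5.** *There is a constant $C=C(\varepsilon)$ with the following property. Except with probability $2n^{-2N}$, there is a set $X$ with $E\cap K\subseteq X\subseteq E$, $|X|\le CN$ and*
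$$\big|f(E)-\beta^{|E\setminus X|}f(X)\big|\le2t\,n^{1/4+4\alpha}.$$

*Proof.* Put $Y=n^{1/4+2\alpha}$ and
$$B(A)=\Big\{x:\ |d(x,A)|>Y\ \text{ or }\ \sum_{c\in S_x}m_c^2>n^{1/2+\alpha}\Big\}.$$
By (1) and (3), both $\sum_xd(x,A)^2$ and $\sum_x\sum_{c\in S_x}m_c^2=w\sum_cm_c^2$ are at most $n^{3/2+o(1)}$. So $|B(A)|\le n^{1-\alpha+o(1)}$. By Lemma 3 and (5), except with probability $n^{-2N}$,
$$|B(A)\cap(E\setminus A)|<u\quad\text{for every }A\subseteq E. \tag{6}$$
Fix an $E$ that satisfies (6) and the conclusion of Lemma 4. Let
$$X_1=X_0\cup(E\cap K)\cup(E\cap B(\varnothing)),\qquad s=\alpha^4/100 .$$
Then $|X_1|\le4u$.

*Claim. If $X_1\subseteq X\subseteq E$ and $R=X\setminus X_1$ has more than $4u/s^2$ elements, then some $x\in R$ satisfies $|d(x,X\setminus\{x\})|\le n^{1/4+4\alpha}$.*

Given the claim, start from $X=E$ and remove such elements until $|X|\le4u+4u/s^2$. The lemma then follows from (4).

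To prove the claim, let $x\in R$. By the Cauchy–Schwarz inequality, the checks in $Z$ contribute to any $d(x,\cdot)$ at most
$$\sum_{c\in Z}m_c|\bar h_{c,x}|\le\big(n^{2\alpha}n^{1/2+\alpha}\big)^{1/2}+\frac1N\Big(|Z|\sum_cm_c^2\Big)^{1/2}\le Y. \tag{7}$$

For $\tau\in[0,1]$, let $A$ contain each element of $R$ independently with probability $\tau$. Let $d'_x$ be the part of the sum $d(x,X_1\cup(A\setminus\{x\}))$ that comes from checks outside $Z$. Its expectation is
$$q_x(\tau)=\sum_{c\notin Z}m_c(-1)^{g_{X_1}(c)}\,\bar h_{c,x}\,(1-2\tau)^{g_{R\setminus\{x\}}(c)},$$
a polynomial of degree at most $D$.

Changing the membership of $y\in R\setminus\{x\}$ changes $d'_x$ by at most $2\ell_y$, where $\ell_y=\sum_{c\in S_y\setminus Z}m_c|\bar h_{c,x}|$. By Cauchy–Schwarz,
$$\ell_y^2\le2\delta\sum_{c\in(S_x\cap S_y)\setminus Z}m_c^2+\frac{2v}{N^2}\sum_{c\in S_y\setminus Z}m_c^2 .$$
A check outside $Z$ contains at most $D$ elements of $R$. The Efron–Stein inequality therefore gives
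$$\operatorname{Var}d'_x\le2\delta D\sum_{c\in S_x}m_c^2+\frac{2vD}{N^2}\sum_cm_c^2\le n^{1/2+\alpha+o(1)}=o(Y^2).$$
By Chebyshev's inequality and (7),
$$|q_x(\tau)|>3Y\quad\Longrightarrow\quad\Pr\big\{x\in B(X_1\cup(A\setminus\{x\}))\big\}\ge\tfrac12. \tag{8}$$

Suppose that the claim fails. By (7), every $x\in R$ then has $|q_x(1)|>n^{1/4+4\alpha}-Y>3Yn^{\alpha}$. Since $e^{3D\sqrt s}\le n^\alpha$, the Remez inequality shows that $|q_x|>3Y$ on a subset of $[0,1]$ of measure greater than $s$. The integral of $1-\tau$ over such a subset is at least $s^2/2$.

Now draw $\tau$ uniformly from $[0,1]$, and then draw $A$. Given $\tau$, the event $x\notin A$ has probability $1-\tau$ and is independent of $A\setminus\{x\}$. So (8) gives
$$\Pr\{x\notin A,\ x\in B(X_1\cup A)\}\ge s^2/4\quad\text{for every }x\in R.$$
The expected number of such $x$ exceeds $u$, which contradicts (6). ∎

### B. Reduction to $z$ errors

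The remaining $O(N)$ steps shrink $f$ only by a constant factor, so much lower precision suffices. Exceptional positions then have density close to $n^{-1/2}$, and this determines the exponent.

**Lemma 6.** *There is a constant $C'=C'(\varepsilon,c_0)$ such that, for each fixed $\eta\in(0,1/10)$, the following holds except with probability $n^{-(1/2-C'\eta)z}$. Every $X$ with $E\cap K\subseteq X\subseteq E$ and $|X|\le CN$ contains a set $X'\supseteq E\cap K$ with $|X'|\le z$ and*
$$f(X)=\beta^{|X\setminus X'|}f(X')+o(\kappa v).$$
*The error term is uniform in $K$, $E$ and $X$.*

*Proof.* Let $W=\{c:m_c=1\}$ and $f_W(A)=\sum_{c\in W}(-1)^{g_A(c)}$. By (3), $|W|=(1-o(1))\kappa v$, and $f(A)=f_W(A)+o(\kappa v)$ for all $A$. For complex $\xi$ define
$$F(x,A;\xi)=\frac N{|W|}\sum_{c\in W}\bar h_{c,x}\,\xi^{g_A(c)} .$$
As in (4), for $x\notin A$,
$$f_W(A\cup\{x\})=\beta f_W(A)-\frac{2|W|}N\,F(x,A;-1).$$
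At most $CN$ elements will be removed. So it is enough to find, in every $X\subseteq E$ with $z<|X|\le CN$, an element $x\notin K$ with
$$F(x,X\setminus\{x\};-1)=o(1). \tag{9}$$

*Step 1: exceptional positions.* Let $B'(A)$ be the set of $x$ such that $|F(x,A;\xi)|>n^{-\eta}$ for $\xi=1$ or for some $|\xi|\le1/2$. Write $F(x,A;\xi)=\sum_iF_i(x)\xi^i$. For $|\xi|\le1/2$ we have $|F|^2\le\frac43\sum_iF_i(x)^2$. Apply (1) to the indicator of $W$ and to those of the disjoint sets $\{c\in W:g_A(c)=i\}$. This gives
$$|B'(A)|\le\frac73\cdot\frac{\Lambda N^2}{|W|}\,n^{2\eta}\le n^{1/2+2\eta+o(1)}.$$
Let $a=\lfloor2\eta CN\rfloor$ and $u'=\lceil(1-3\eta)z\rceil$. The lower bound on $z$ in (2) gives
$$\sum_{i\le a}\binom ti\le\Big(\frac{et^*}a\Big)^a\le n^{(2\eta C/c_0+o(1))z},\qquad\binom t{u'}\le\Big(\frac{et^*}{u'}\Big)^{u'}=n^{o(z)}.$$
By Lemma 3, except with probability $n^{-(1/2-C'\eta)z}$,
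$$|B'(A)\cap(E\setminus A)|<u'\quad\text{for every }A\subseteq E\text{ with }|A|\le a. \tag{10}$$
Fix such an $E$, and a set $X\subseteq E$ with $z<|X|\le CN$.

*Step 2: thinning.* Call $x\in X$ *regular* if $|F(x,X\setminus\{x\};\xi)|\le2n^{-\eta}$ at $\xi=1$ and on the disc $|\xi-(1-\eta)|\le\eta/2$. Let $A$ contain each element of $X$ independently with probability $\eta$. For $|\xi|\le1$,
$$\mathbb E\,F(x,A\setminus\{x\};\xi)=F(x,X\setminus\{x\};1-\eta+\eta\xi).$$
Changing the membership of one element changes $F(x,A\setminus\{x\};\xi)$ by at most $2(\delta+v/N)N/|W|=n^{-1/2+o(1)}$. Its variance is therefore at most $n^{-1/2+o(1)}=o(n^{-2\eta})$.

Hence, if $x$ is not regular, the events $x\notin A$, $x\in B'(A)$ and $|A|\le a$ hold together with probability at least $1-\eta-o(1)$. By (10), the number of elements that are not regular is at most $u'/(1-\eta-o(1))\le(1-\eta)z$. Since $|X|>z$ and $\kappa=o(z)$, there is a regular $x\in X\setminus K$.

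*Step 3: extrapolation.* For this $x$ write $F(\xi)=F(x,X\setminus\{x\};\xi)=Q(\xi)-P(\xi)$, where
$$Q(\xi)=\frac N{|W|}\sum_{c\in W\cap S_x}\xi^{g_{X\setminus\{x\}}(c)},\qquad P(\xi)=\frac1{|W|}\sum_{c\in W}\xi^{g_{X\setminus\{x\}}(c)}.$$
Both polynomials have nonnegative coefficients. We have $P(1)=1$, and regularity gives $Q(1)\le2$. So $|F|\le3$ on the unit disc. Covering $X$ by sets of size $z$ and using (2),
$$P'(1)\le\frac1{|W|}\sum_cm_cg_X(c)\le\frac{\kappa v}{|W|}\Big(1+\Big\lceil\frac{|X|}z\Big\rceil\Big)=O\Big(\frac{\ln n}{\ln\ln n}\Big).$$
Put $s_n=\sqrt{\ln\ln n}/\ln n$. Then $s_nP'(1)\to0$ and $s_n\ln n\to\infty$.

The map $\psi(\xi)=\frac{\xi-(1-\eta)}{1-(1-\eta)\xi}$ is an automorphism of the unit disc, and $|\psi(\xi)|\le\eta/4$ implies $|\xi-(1-\eta)|\le\eta/2$. At $\xi=\pm(1-s_n)$,
$$1-|\psi(\xi)|^2=\frac{(1-(1-\eta)^2)(1-|\xi|^2)}{|1-(1-\eta)\xi|^2}\ge\frac{\eta s_n}4 .$$
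The three-circles theorem, applied to $\frac13F\circ\psi^{-1}$ with $r_0=\eta/4$, yields
$$|F(\pm(1-s_n))|\le3\exp\Big(-\frac{\eta^2s_n\ln n}{8\ln(4/\eta)}\Big)=o(1).$$
Finally, since the coefficients are nonnegative,
$$|P(-1)-P(-1+s_n)|\le P(1)-P(1-s_n)\le s_nP'(1)=o(1),$$
$$|Q(-1)-Q(-1+s_n)|\le Q(1)-Q(1-s_n)=P(1)-P(1-s_n)+F(1)-F(1-s_n)=o(1).$$
Thus $F(-1)=F(-1+s_n)+o(1)=o(1)$, which is (9). ∎

### C. Bound on the decoding failure probability

The two reductions combine into our main result.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $c_0>0$. Let $\mathbf H$ be admissible and let $z$ satisfy (2). For every $t\le(1-\varepsilon)\frac{n\ln n}{8w}$, two majority BF iterations fail on a uniformly random error of weight $t$ with probability*
$$P_f\le n^{-(1/2-o(1))z}.$$

*Proof.* Fix $\eta\in(0,1/10)$. By Lemma 2, the conclusions of Lemmas 5 and 6 hold for all sets $K$ at once, except with probability
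$$n^\kappa\big(2n^{-2N}+n^{-(1/2-C'\eta)z}\big)\le n^{-(1/2-C'\eta-o(1))z}.$$
As $\eta$ is arbitrary, it suffices to show that decoding then succeeds.

Let $K$ be disjoint from $E$ or contained in $E$. Take the sign $+$ in the first case and $-$ in the second. Let $X$ and $X'$ be the sets given by the two lemmas. Since $X'\cap K=E\cap K$ and $|X'|\le z$, Lemma 1 and (2) give
$$\pm f(X')\ge\kappa v-2\kappa\,\bar\mu(\mathbf H,z)\ge2\varepsilon\kappa v .$$
As $\beta^{CN}\ge e^{-3C}$, Lemma 6 gives $\pm f(X)\ge\varepsilon e^{-3C}\kappa v=n^{1+o(1)}$. Moreover, $\beta^t\ge n^{-(1-\varepsilon)/4-o(1)}$ and $4\alpha=\varepsilon/5$. By Lemma 5,
$$\pm f(E)\ge n^{3/4+\varepsilon/4-o(1)}-n^{3/4+\varepsilon/5+o(1)}>0 .$$

If the first iteration flipped $\kappa$ correct positions, they would form a set $K$ disjoint from $E$ with $f(E)<0$. If it missed $\kappa$ errors, they would form a set $K\subseteq E$ with $f(E)\ge0$. Both are excluded. So fewer than $2\kappa<v/(2\delta)$ errors remain, and the second iteration corrects them by Lemma 1. ∎

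The next form of the bound involves only $\delta$ and $\Lambda$.

**Corollary 1.** *Let $\mathbf H$ be admissible with $\delta=O\big(\frac{vw}n\frac{\ln n}{\ln\ln n}\big)$, and let $t\le(1-\varepsilon)t^*$. Then*
$$P_f\le n^{-(1/2-o(1))t_M},\qquad t_M=\lfloor v/(2\delta)\rfloor .$$
*In particular, admissible matrices of girth at least $6$ with $vw=\Omega(n)$ have $P_f\le n^{-(1/4-o(1))v}$.*

*Proof.* Apply Theorem 1 with an arbitrarily small fixed $\varepsilon'\le\varepsilon$ and $z=\lfloor(1/2-\varepsilon')v/\delta\rfloor$. ∎

### D. Tightness

The exponent cannot be improved in general, even with another decoder. The lower bound below is the usual pairing argument for a low-weight codeword (see, e.g., [10]).

**Corollary 2.** *Let $q$ be a power of $2$, and let $\mathbf H$ be the line–point incidence matrix of $PG(2,q)$. For $q/2+1\le t\le(1-\varepsilon)t^*$ we have $P_f=n^{-(1/4+o(1))q}$. Every syndrome decoder fails with probability at least $n^{-(1/4+o(1))q}$.*

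*Proof.* Here $n=q^2+q+1$, $v=w=q+1$, $\delta=1$ and $\Lambda=q$, so Corollary 1 gives the upper bound.

A hyperoval is a codeword of weight $2j$, with $j=q/2+1$. The error meets it in exactly $j$ positions with probability
$$\binom{2j}j\binom{n-2j}{t-j}\Big/\binom nt\ \ge\ \frac{j!\,(n-t-j)^j}{n^{2j}}=n^{-(1/2+o(1))j}.$$
Adding the codeword groups these errors into pairs with equal syndromes. Any decoder fails on at least half of them. ∎

We next show that $t^*$ is the limit of the first iteration.

**Theorem 2.** *Let $\mathbf H$ be admissible, and let any two rows overlap in $n^{o(1)}$ positions. Let $(1+\varepsilon)t^*\le t\le n^{1/2+o(1)}$. For any thresholds $b_i$ fixed in advance, the expected number of errors after one iteration is at least $(1-o(1))t$. For the majority threshold it is $(1/2+o(1))n$.*

*Proof.* Fix a position $i$ and condition on whether $i\in E$. Put $\chi_c=(-1)^{g_E(c)}$. For fixed $j\ge1$, the binary sum of $j$ distinct checks of $S_i$ has weight $(j+o(1))w$ outside position $i$. The number $G$ of errors on this support is hypergeometric, with variance $(j+o(1))t/N$.

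A hypergeometric variable is distributed as a sum of independent Bernoulli variables [19], and $|1-2\pi|\le e^{-2\pi(1-\pi)}$ for $\pi\in[0,1]$. The product of the $j$ signs $\chi_c$ therefore has expectation of absolute value
$$|\mathbb E(-1)^G|\le e^{-2\operatorname{Var}G}\le n^{-j(1+\varepsilon)/4+o(1)}=o(v^{-j/2}).$$

Expand the $l$-th power of $v-2\sigma_i=\sum_{c\in S_i}\chi_c$, with $l$ fixed. There are $O(v^{(l+j)/2})$ terms in which exactly $j$ checks occur an odd number of times. Those with $j\ge1$ contribute $o(v^{l/2})$ to the expectation. Those with $j=0$ contribute the same as for independent uniform signs. By the method of moments, $(v-2\sigma_i)/\sqrt v$ tends to a standard normal variable under both conditionings, uniformly in $i$.

Let $\pi_{1,i}$ and $\pi_{0,i}$ be the probabilities of flipping $i$ given $i\in E$ and given $i\notin E$. They differ by $o(1)$, uniformly in $i$ and $b_i$, and both tend to $1/2$ for the majority threshold. The expected number of errors left is $\sum_i\big[\frac tn(1-\pi_{1,i})+(1-\frac tn)\pi_{0,i}\big]$, and both claims follow. ∎

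Theorem 2 concerns the first iteration only. It is not an impossibility result for all decoders.

### E. Comparison with previous approaches

The bound of [1, Thm. 5] adds up, over all $i$, probabilities that $\sum_{j\in E}\gamma_{i,j}$ exceeds a value smaller than $v$. For an admissible matrix and $t\ge2N$, this sum has mean at least $(2-o(1))v$ and variance at most $\delta$ times its mean. It therefore exceeds $v$ with probability $1-o(1)$, and the bound equals $1$. Table I collects the ranges covered by the different results.

**Table I.** Results on parallel BF decoding of MDPC codes.

| Result | Iterations | Statistical assumptions | Error weights covered |
|---|---|---|---|
| Guaranteed radius [6] | 1 | none | $t\le v/(2\delta)$ |
| Failure bound [1] | 1 | none | trivial for $t\ge2n/w$ |
| Failure bound [6] | 2 | binomial counters, independent decisions | $t=\Theta(\sqrt n)$ |
| Theorem 1, for admissible $\mathbf H$ with (2) | 2 | none | $t\le(1-\varepsilon)\,n\ln n/(8w)$ |

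## V. Application to cryptography

Let $\mathbf H=[\mathbf H_0\ \ \mathbf H_1]$ consist of two circulant blocks of prime size $p$ and weight $v$. Then $n=2p$, $w=2v$ and $N=p/v$, and the public key has $p$ bits. When $t$ and $v$ have the same order and $t$ is close to $t^*$, we have
$$\rho:=v^2/p=\Theta(\ln p). \tag{11}$$
The mean column intersection is asymptotic to $\rho$. The largest intersections can exceed it by a constant factor, which is why we use $\bar\mu$ rather than $\delta$.

### A. Selection of keys

Fix $\varepsilon\in(0,1/10)$, and put $L=v+\lceil\ln^2p\rceil$ and $T=\lceil(1+\varepsilon)\rho\rceil$.

**Algorithm 1** (one attempt at key generation).

1. For $a\in\{0,1\}$, draw $y_{a,1},\dots,y_{a,L}$ independently and uniformly from $\mathbb Z_p$. Reject if a list has fewer than $v$ distinct values. Otherwise, the first $v$ distinct values of list $a$ form the support of the first column of $\mathbf H_a$.
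2. Reject unless $\delta\le\ln^2p$ and $\Lambda\le v\ln^3p$.
3. For $a,b\in\{0,1\}$, compute
$$G_{ab}(d)=|\{(i,j):y_{a,i}-y_{b,j}=d\}|,\qquad U_{ab}=\{d\ne0:G_{ab}(d)>T\}.$$
4. Accept if, for all $a,b$ and all $p$-th roots of unity $\omega\ne1$,
$$|U_{ab}|\le\frac p{\ln^6p},\qquad\Big|\sum_{d\in U_{ab}}\omega^d\Big|\le\frac v{\ln^6p}.$$
Otherwise reject.

Circulant matrices are diagonalized by the discrete Fourier transform. An attempt therefore needs a constant number of transforms of length $p$, and takes time $p(\ln p)^{O(1)}$.

**Lemma 7.** *Under (11), Algorithm 1 accepts with probability $1-o(1)$.*

The proof is given in the Appendix. When step 1 succeeds, it produces a uniform key. Conditioning on acceptance thus increases the probability of any event by a factor of at most $1+o(1)$ with respect to uniform keys.

**Theorem 3.** *Under (11), every matrix accepted by Algorithm 1 satisfies, for all $t\le(1-\varepsilon)t^*$,*
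$$P_f\le\exp\big(-(2-4\varepsilon-o(1))\,t^*\big).$$

*Proof.* Step 2 makes $\mathbf H$ admissible and gives $\kappa\ge v/(2\ln^3p)$. Let $z=\lfloor(1/2-\varepsilon)N\rfloor\le v$.

For $x\ne x'$, column $x$ of block $a$ and column $x'$ of block $b$ meet in at most $G_{ab}(x'-x)$ checks. So an entry of $\mathbf\Gamma$ can exceed $T$ only if $x'-x\in U_{ab}\cup\{0\}$. Step 4 bounds the eigenvalues of the circulant matrix defined by $U_{ab}$. For $|K|=\kappa$ and $|X|=z$, the number of entries above $T$ in $K\times X$ is therefore at most
$$2\kappa+\frac{4\big(\kappa z+v\sqrt{\kappa z}\big)}{\ln^6p}=o\Big(\frac{\kappa v}{\ln^2p}\Big).$$
Each of them is at most $\ln^2p$. Since $\rho N=v$,
$$\bar\mu(\mathbf H,z)\le Tz+o(v)\le(1/2-\varepsilon/3)v .$$
Theorem 1 applies with $\varepsilon/3$ in place of $\varepsilon$, and $\frac12z\ln n=(2-4\varepsilon+o(1))t^*$. Applying it to the worst accepted matrix and the worst $t$ for each $p$ shows that the $o(1)$ term is uniform. ∎

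### B. Key size for a given DFR

At rate $1/2$, information set decoding of a sublinear number $t$ of errors costs $2^{(1+o(1))t}$ operations [20]. The usual choice for $\lambda$ bits of security against message and key recovery is accordingly
$$t=(1+o(1))\lambda,\qquad w=2v=(1+o(1))\lambda. \tag{12}$$
By Section IV-E, the single-iteration bound is nontrivial for admissible matrices only if $p>tv/2$, that is, $p=\Omega(\lambda^2)$.

**Corollary 3.** *Assume (12), fix $\varepsilon_0\in(0,1)$, and run Algorithm 1 with $\varepsilon=\varepsilon_0/20$ and $p$ prime. In both cases below it accepts with probability $1-o(1)$.*

1. *If $p=(2+\varepsilon_0+o(1))\lambda^2/\ln\lambda$, then for large $\lambda$ every accepted key has two-iteration DFR at most $e^{-2\lambda}<2^{-\lambda}$.*
2. *If $p=(2-\varepsilon_0+o(1))\lambda^2/\ln\lambda$, then for every accepted key and all thresholds fixed in advance, the first iteration leaves at least $(1-o(1))t$ errors on average.*

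*Proof.* In both cases (11) holds and $\ln n=(2+o(1))\ln\lambda$. Hence
$$t^*=\frac{p\ln n}{8v}=\Big(1\pm\frac{\varepsilon_0}2+o(1)\Big)\lambda .$$
In the first case Theorem 3 applies, and $(2-\varepsilon_0/5)(1+\varepsilon_0/2)>2$. In the second case Theorem 2 applies, because two rows of a double-circulant matrix overlap in at most $2\delta$ positions. ∎

## VI. Conclusion

We have shown that the per-code, assumption-free analysis begun in [1] can be carried to a second BF iteration. For admissible matrices satisfying (2), the failure probability is at most $n^{-(1/2-o(1))z}$ up to $(1-\varepsilon)n\ln n/(8w)$ errors. For QC-MDPC cryptosystems, this gives keys of $(2+\varepsilon)\lambda^2/\ln\lambda$ bits whose negligible DFR is certified at key generation, for large $\lambda$.

Two questions remain open. One is to obtain constants that are useful at practical block lengths. The other is whether some efficient decoder works above $t^*$.

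## Appendix

Here we prove Lemma 7. We say that an event is *likely* if its probability is $1-o(1)$.

*Steps 1 and 2.* A list contains $O(\ln p)$ pairs of equal entries on average. By Markov's inequality, step 1 is likely to succeed.

By Hoeffding's inequality, except with probability smaller than any fixed power of $1/p$,
$$\Big|\sum_i\omega^{y_{a,i}}\Big|\le\sqrt L\,\ln p\quad\text{for both lists and all }\omega\ne1. \tag{13}$$
Passing from a list to the corresponding support deletes $\lceil\ln^2p\rceil$ terms. Since $\Lambda$ is the maximum over $\omega\neq1$ of the sum of the squared moduli for the two supports, $\Lambda\le v\ln^3p$ is likely.

Now consider any one of the following counts:

* $G_{ab}(d)$, with $d\ne0$ or $a\ne b$;
* the number of ordered pairs of distinct indices of a list that carry equal entries;
* the number of such pairs whose entries have a prescribed sum.

Expose the entries one at a time. The conditional means of the increments of the count add up to at most $L^2/p=(1+o(1))\rho$. The increments are at most $8$ unless some value occurs five times in a list, which has probability at most $2L^5/p^4=p^{-3/2+o(1)}$.

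Apply the Chernoff bound for adapted sequences to the increments truncated at $8$. It shows that each count exceeds $\ln^2p$ with probability at most $p^{-3/2+o(1)}$. A union bound over $d$ then shows that $\delta\le\ln^2p$ is likely. By (11), it also gives a constant $\theta\in(0,1/4)$ such that
$$\Pr\{G_{ab}(d)\ge T\}\le p^{-\theta}\qquad(d\ne0). \tag{14}$$

*Step 4.* Fix $a,b$ and drop these subscripts. Let $U^+=\{d\ne0:G(d)\ge T\}\supseteq U$. By (14), $\mathbb E|U^+|\le p^{1-\theta}$, so the bound on $|U|$ is likely.

Let $\Phi=\sum_{d\in U}\omega^d$. Multiplying all entries by a nonzero residue preserves their law. So $\Pr\{d\in U\}$ is the same for all $d\ne0$, and $|\mathbb E\Phi|\le1$.

Number the $2L$ entries, and let $\mathcal F_i$ be generated by the first $i$. Write $y$ for the $i$-th entry, and $\mathbb E_y$ for the average over $y$ alone. The increments of the Doob martingale of $\Phi$ are
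$$\Delta_i=\mathbb E[\Phi-\mathbb E_y\Phi\mid\mathcal F_i].$$

For $d\neq0$ write $G(d)=G^-(d)+R_d$, where $G^-$ counts the pairs that do not involve $y$. Here $R_d$ is $\nu(y-d)$, $\nu(y+d)$ or their sum, and $\nu$ is the multiplicity function of the relevant list without the entry $y$. Let $U^-=\{d\ne0:G^-(d)=T\}\subseteq U^+$. Treating the cases $R_d=0$, $R_d=1$ and $R_d\ge2$ separately, we obtain
$$\Big|\Phi-\Phi^--\sum_{d\in U^-}\omega^dR_d\Big|\le J_i:=\sum_{d:\,R_d\ge2}R_d ,$$
where $\Phi^-$ is defined from $G^-$ and does not depend on $y$.

We always have $J_i\le2L$. Also $J_i\le\sum_dR_d(R_d-1)$, which is at most twice the number of ordered pairs of equal entries plus twice the number of ordered pairs with sum $2y$. This is at most $4\ln^2p$ except with probability $p^{-3/2+o(1)}$. Hence $\mathbb EJ_i^2\le p^{o(1)}$.

By Parseval's identity, for any coefficients $|a_d|\le1$ that do not depend on $y$, the variance over $y$ of $\sum_{d\in U^-}a_dR_d$ is at most
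$$V_i:=\frac{4|U^-|}p\,\max_{\omega'\ne1}\Big|\sum_x\nu(x)\,\omega'^x\Big|^2 .$$
By (13) and (14), $\mathbb EV_i\le p^{1/2-\theta+o(1)}$. Put $I_i=\sum_{d\in U^-}R_d$, so that $\mathbb E_yI_i\le2L|U^+|/p$. Jensen's inequality gives
$$\mathbb E\big[|\Delta_i|^2\mid\mathcal F_{i-1}\big]\le2\,\mathbb E\big[V_i+J_i^2\mid\mathcal F_{i-1}\big], \tag{15}$$
$$|\Delta_i|\le\mathbb E\big[\,|I_i-\mathbb E_yI_i|+J_i+\mathbb E_yJ_i\mid\mathcal F_i\big]+\frac{4L}p\,\mathbb E\big[|U^+|\mid\mathcal F_i\big]. \tag{16}$$
The right-hand sides do not depend on $\omega$, and we bound them as follows.

* The sum over $i$ of the right-hand side of (15) has mean at most $p^{1-\theta+o(1)}$. It is therefore likely to be at most $V=p^{1-\theta/2}$.
* The first term in (16) has second moment at most $p^{1/2-\theta+o(1)}$. It is therefore likely to be at most $p^{1/2-\theta/3}$ for all $i$.
* By Doob's maximal inequality, it is likely that $\mathbb E[|U^+|\mid\mathcal F_i]\le p^{1-\theta/2}$ for all $i$.

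So there is one likely event on which, for every $\omega$, the conditional variances add up to at most $V$ and all $|\Delta_i|$ are at most $\Delta=2p^{1/2-\theta/3}$.

Freedman's inequality [21], applied to the increments truncated above at $\Delta$, states the following. A real martingale rises by $x$ or more, while obeying these two bounds, with probability at most $\exp\big(-x^2/(2V+2x\Delta)\big)$. For $x=p^{1/2-\theta/5}$ this is $\exp(-p^{\Omega(1)})$.

Apply this to the real and imaginary parts of $\pm\Phi$, and take a union bound over $\omega$, $a$ and $b$. It is then likely that $|\Phi|\le2x+1\le v/\ln^6p$ in all cases. ∎

## References

[1] P. Santini, M. Battaglioni, M. Baldi and F. Chiaraluce, "Analysis of the error correction capability of LDPC and MDPC codes under parallel bit-flipping decoding and application to cryptography," arXiv:1910.00472, 2019.

[2] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

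[3] R. Misoczki, J.-P. Tillich, N. Sendrier and P. S. L. M. Barreto, "MDPC-McEliece: New McEliece variants from moderate density parity-check codes," in *Proc. IEEE ISIT*, 2013.

[4] Q. Guo, T. Johansson and P. Stankovski, "A key recovery attack on MDPC with CCA security using decoding errors," in *Proc. ASIACRYPT*, 2016.

[5] D. Hofheinz, K. Hövelmanns and E. Kiltz, "A modular analysis of the Fujisaki-Okamoto transformation," in *Proc. TCC*, 2017.

[6] J.-P. Tillich, "The decoding failure probability of MDPC codes," in *Proc. IEEE ISIT*, 2018; arXiv:1801.04668.

[7] P. Santini, M. Battaglioni, M. Baldi and F. Chiaraluce, "Hard-decision iterative decoding of LDPC codes with bounded error rate," in *Proc. IEEE ICC*, 2019.

[8] J. Bariffi, S. Mattheus, A. Neri and J. Rosenthal, "Moderate density parity-check codes from projective bundles," arXiv:2103.09722, 2021.

[9] P. Santini, A. Barenghi, G. Pelosi, M. Baldi and F. Chiaraluce, "A code-specific conservative model for the failure rate of bit-flipping decoding of LDPC codes with cryptographic applications," arXiv:1912.05182, 2019.

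[10] N. Sendrier and V. Vasseur, "About low DFR for QC-MDPC decoding," in *Proc. PQCrypto*, 2020.

[11] S. Arpin, J. B. Lau, A. Mesnard, R. Perlner, A. Robinson, J.-P. Tillich and V. Vasseur, "Error floor prediction with Markov models for QC-MDPC codes," in *Proc. CRYPTO*, 2025.

[12] A. Annechini, A. Barenghi, G. Pelosi and S. Perriello, "Efficient QC-MDPC cryptosystems with bounded decoding failure rate," IACR ePrint 2025/1043.

[13] A. Mesnard, J.-P. Tillich and V. Vasseur, "The syndrome weight distribution in quasi-cyclic codes, applications to BIKE and HQC," IACR ePrint 2025/2218.

[14] A. Baldelli, M. Baldi, D. De Zuane and P. Santini, "Near-codewords aware bit flipping decoding of QC-MDPC codes," arXiv:2604.18247, 2026.

[15] R. M. Tanner, "Explicit concentrators from generalized N-gons," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[16] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. IEEE FOCS*, 2013.

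[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, 1982.

[20] R. Canto Torres and N. Sendrier, "Analysis of information set decoding for a sub-linear error weight," in *Proc. PQCrypto*, 2016.

[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
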